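\documentclass[11pt, a4paper, oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\prob}{\mathscr P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eeta}{\boldsymbol\eta}
\newcommand{\ev}{\mathsf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathscr L}
\newcommand{\cE}{\mathscr E}
\newcommand{\cA}{\mathscr A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\Mul}{\mathrm{Mul}}
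\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\load}{load}

\title[The price of simultaneity]{The price of simultaneity in multiagent systems with aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we compare two ways of rewarding the aggregation of agents with prescribed origins and destinations in $\R^d$: the geometric multiplicity of branched transport, and the time-dependent one, which only counts agents travelling together. For the costs $m^\alpha$ and a long enough time horizon, the two optimal values differ by at most a universal factor, independent of the data, of $\alpha$ and of $d$. If the horizon is $1+\eps$ times the shortest feasible one, the ratio is at most of order $\eps^{-d(1-\alpha)}$, and this is sharp for $\alpha>1-1/d$. One plan achieves the corresponding bound for all concave increasing costs at once.
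\end{abstract}

\maketitle

\section{Introduction}
Branched transport describes networks in which moving a mass $m$ along a unit length has a concave cost, typically $m^\alpha$ (cf. e.g. \cite{Gil,Xia,BCM,BW}). Its multiplicity is geometric: agents share the cost of a road even if they use it at different times. To share a vehicle, they must also be there at the same time. Motivated by car sharing and mailing, Bonafini, Cavagnari and Marigonda \cite{BoCM} studied multiagent control problems with such a time-dependent multiplicity. They proved existence of minimizers and a Dynamic Programming Principle, and showed by an example that the optimal aggregation depends on the time horizon. Here we ask how much of the gain predicted by the geometric model survives when sharing has to be simultaneous, and how much time is needed to obtain it.

When only the initial and final distributions are prescribed and the speed is unconstrained, the dynamical and geometric models are known to be equivalent under suitable assumptions. We refer to Bernot and Figalli \cite{BF}, who introduced the synchronized cost for traffic plans, and to \cite{BBS,MS}. In that case optimal networks have no cycles. In the mailing problem (cf. \cite{BCM,CDM}) each agent has its own destination, cycles occur, and the two values are different, as in Example \ref{ex:swap}. The only general comparison that we know of follows from random tree embeddings, used as in \cite{AA,FRT}. It loses a factor logarithmic in the number of agents, and so says nothing about a continuum of them. The time-dependent model of \cite{KM}, where the data vary in time, addresses a different question.

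We prove that the loss is bounded by a universal constant. Let agents move with speed at most one, let $D$ be the largest distance between an origin and its destination, and denote by $E$ the optimal geometric cost and by $V(T)$ the optimal simultaneous cost with horizon $T$. For the cost $m^\alpha$ we obtain
\[
E\le V(T)\le C\,E\qquad\text{whenever }T\ge C\,d^3D,
\]
with the same $C$ for every distribution of origins and destinations, every $\alpha\in[0,1]$ and every dimension $d$.

We then determine the effect of a tight deadline. No horizon shorter than $D$ is feasible. We show that the horizon $(1+\eps)D$ costs, up to a dimensional constant, no more than multiplying all geometric multiplicities by $\eps^d$, and that the exponent $d$ is optimal. In particular the worst ratio $V((1+\eps)D)/E$ has order exactly $\eps^{-d(1-\alpha)}$ if $\alpha>1-1/d$, and $1+|\log\eps|$ for the cost $m(1+|\log m|)$. To our knowledge, both results are new, also in the plane.

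The proofs build a new network that admits a timetable, and borrow several ideas from network design. These are random sampling \cite{GKPR}, prize-collecting clustering \cite{BHM}, light approximate shortest-path trees \cite{KRY}, and the layering by which Goel and Post \cite{GP} treat all concave costs at once for a single sink. Lemma \ref{lem:tree} is inspired by the analysis of light spanners in \cite{Got,BLW,LS}. The closest result to Proposition \ref{prop:transfer} is the light tree cover of \cite{CCLST}, whose constants are exponential in the dimension. We prove all these tools in the form that we need. After the preparations of Sections \ref{sec:setting}--\ref{sec:networks}, the two main results are proved in Theorems \ref{thm:universal} and \ref{thm:deadline}.

\section{Preliminaries and settings}\label{sec:setting}
We work in $\R^d$ with $d\ge2$. The letter $C$ denotes absolute constants, while $C_d,c_d>0$ depend only on $d$; all may change from line to line. We set $0\cdot\infty=0$. The space $\prob(X)$ of Borel probability measures on $X$ carries the narrow topology, $\cH^1$ is the length measure, and $\ev_t(\gamma):=\gamma(t)$.

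\begin{definition}[Demands and plans]
A \emph{demand} is a measure $\pi\in\prob(\R^d\times\R^d)$ with
\[D(\pi):=\sup\{|x-y|:(x,y)\in\supp\pi\}<+\infty.\]
A \emph{traffic plan} for $\pi$ is a probability measure $P$ on $C^0([0,T];\R^d)$, for some $T$, concentrated on absolutely continuous curves and such that $(\ev_0,\ev_T)_\sharp P=\pi$. We denote by $\cA_T(\pi)$ the set of traffic plans on $[0,T]$ that are concentrated on $1$-Lipschitz curves.
\end{definition}

\begin{definition}[Multiplicities]
The \emph{simultaneous multiplicity} of $\eeta\in\cA_T(\pi)$ and the \emph{geometric multiplicity} of a traffic plan $P$ are
\[\Mul_{\eeta}(t,x):=\eeta(\{\gamma:\gamma(t)=x\}),\qquad \theta_P(x):=P(\{\gamma:x\in\operatorname{im}\gamma\}).\]
\end{definition}

\begin{definition}[Weights, costs and values]
A \emph{weight} is a function $\psi:(0,+\infty)\to(0,+\infty)$ such that $\psi(m)$ is non-increasing and $m\psi(m)$ is non-decreasing. We put $\psi(0):=\psi(0^+)\in(0,+\infty]$ and define
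\begin{align*}
\cL_\psi(\eeta)&:=\iint\psi\big(\Mul_{\eeta}(t,\gamma(t))\big)|\dot\gamma(t)|\dd t\dd\eeta(\gamma),&V_\psi(T,\pi)&:=\inf_{\cA_T(\pi)}\cL_\psi,\\
\cE_\psi(P)&:=\iint\psi\big(\theta_P(\gamma(t))\big)|\dot\gamma(t)|\dd t\dd P(\gamma),&E_\psi(\pi)&:=\inf_P\cE_\psi(P),
\end{align*}
the last infimum being over all traffic plans for $\pi$.
\end{definition}

Thus $\cL_\psi$ is the running cost of \cite{BoCM} for the Lagrangian $|\dot\gamma|$ and velocities in the unit ball, while $E_\psi$ is the value of the mailing problem with cost $m\psi(m)$. Clearly $E_\psi(\pi)\le V_\psi(T,\pi)$, and $V_\psi$ is non-increasing in $T$. Every weight satisfies
\begin{equation}\label{eq:doubling}
\psi(m)\le\psi(m/s)\le s\,\psi(m)\qquad\text{for }s\ge1.
\end{equation}
Examples are $m^{\alpha-1}$ for $\alpha\in[0,1]$, $1+\log^+(1/m)$, and the elementary weights
\[\chi_M(m):=\min\{1,M/m\},\qquad M>0.\]
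We call $\cL_{\chi_M}$ the \emph{$M$-cost}.

We also apply these definitions to \emph{finite demands}, that is, finitely supported measures $\sum_am_a\delta_{(x_a,y_a)}$ of mass at most one, whose atoms we call \emph{agents}. Additional agents can only raise the multiplicity. Hence $\cL_\psi$ is subadditive when the agents are divided into groups. It is also additive over consecutive time intervals.

Finally, two Lipschitz curves have the same derivative a.e. on the set where they coincide. By Fubini's theorem for $\eeta\otimes\eeta\otimes\mathrm dt$, for a.e. $t$ each atom of $\ev_{t\sharp}\eeta$ has a velocity, shared by $\eeta$-a.e. curve which is there at time $t$.

The next example shows that simultaneity has a price even with unlimited time.
\begin{example}\label{ex:swap}
Let $|w|=1$, $\pi=\frac12(\delta_{(0,w)}+\delta_{(w,0)})$ and $\psi(m)=m^{\alpha-1}$ with $\alpha<1$. The two groups can use the same segment, so $E_\psi(\pi)=1$. For $\eeta\in\cA_T(\pi)$, the quantity $\int\gamma(t)\cdot(\gamma(T)-\gamma(0))\dd\eeta$ increases by $1$ on $[0,T]$. If the cost is finite, only atoms move. An atom of mass $m$ and velocity $u$ contributes to the derivative at most $\min\{m,1/2\}|u|\le2^{\alpha-1}m^\alpha|u|$. Hence straight motion is optimal, and $V_\psi(T,\pi)=2^{1-\alpha}$ for all $T\ge1$.
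\end{example}

\section{Reduction to a rent-or-buy problem}\label{sec:reduction}
We first bound the geometric cost from below by a simpler quantity, in which each agent uses at most one shared line.

\begin{definition}[Tracks]
A \emph{track} is a $1$-Lipschitz map $\sigma:[0,L]\to\R^d$ with $L>0$. We call $|\sigma|:=L$ its length, and identify $\sigma$ with its image when taking distances. For a finite, possibly empty, family $F$ of tracks, let $|F|:=\sum_{\sigma\in F}|\sigma|$ and
\[\rho_F(x,y):=\min\Big\{|x-y|,\ \min_{\sigma\in F}\big(\dist(x,\sigma)+\dist(y,\sigma)\big)\Big\}.\]
For a demand or a finite demand $\pi$ we set
\[R(F):=\int\rho_F\dd\pi,\qquad K_\pi(M):=\inf_F\big(M|F|+R(F)\big).\]
\end{definition}

The function $K_\pi(M)$ is non-decreasing in $M$ and in $\pi$, and $K_\pi(sM)\le sK_\pi(M)$ for $s\ge1$. If $\rho_F(x,y)<|x-y|$, a track $\sigma$ realizing the minimum satisfies
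\begin{equation}\label{eq:long}
|\sigma|\ge|x-y|-\rho_F(x,y).
\end{equation}
We recall that a compact connected set $\Sigma$ with $\cH^1(\Sigma)\le L$, $L>0$, is the image of a track of length $2L$ (cf. \cite{AO}).

\begin{lemma}\label{lem:merge}
Call two tracks \emph{$\lambda$-adjacent} if $\dist(\sigma,\sigma')\le\lambda\min\{|\sigma|,|\sigma'|\}$. If a finite family $U$ is connected for this relation, one track of length $2(1+\lambda)|U|$ covers all its members.
\end{lemma}
\begin{proof}
Take a rooted spanning tree of the adjacency graph, and join each track to its parent by a shortest segment. The segments have total length at most $\lambda|U|$, and the resulting set is connected.
\end{proof}

The next lemma and its proof are due to Bateni, Hajiaghayi and Marx \cite{BHM}. We include the argument for completeness.

\begin{lemma}\label{lem:pc}
Consider a finite complete graph with vertex weights $w_v\ge0$ and edge costs $c_e>0$. It has a spanning forest $G$ of cost $c(G)\le2\sum_vw_v$ with the following property. For every connected subgraph $H$, all vertices of $H$, except for a set of weight at most $c(H)$, lie in one component of $G$.
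\end{lemma}
\begin{proof}
Start from the partition into singletons, with variables $y_{S,v}=0$ for $v\in S$, and write $y_S:=\sum_vy_{S,v}$. A vertex is alive while $\sum_Sy_{S,v}<w_v$, and a class of the current partition is active if it contains a live vertex. For every active class $S$, increase $y_S$ at unit rate, sharing the increase equally among its live vertices. When an edge $e$ between two classes satisfies $\sum_{S:e\in\partial S}y_S=c_e$, select it and merge the two classes. Stop when no vertex is alive. Call a class dead if it was inactive at some moment. As long as a dead class has exactly one selected edge in its boundary, discard that edge. Let $G$ be what remains.

At any moment of the growth, the current classes and the edges of $G$ between them form a forest in which no inactive class has degree one. Thus the active classes have average degree at most two. Integrating in time,
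\[c(G)=\sum_Sy_S\,\#(G\cap\partial S)\le2\sum_Sy_S=2\sum_vw_v.\]

Let $Q$ be the set of vertices $v$ of $H$ such that $H$ meets $\partial S$ whenever $y_{S,v}>0$. Its weight is at most $\sum_{e\in H}\sum_{S:e\in\partial S}y_S\le c(H)$. If $u,v$ are vertices of $H$ outside $Q$, each of them was still alive in a class containing all of $H$. Hence no dead class contains just one of them. The path of selected edges from $u$ to $v$ therefore has an even number of edges in the boundary of each dead class, and none of its edges can be the first to be discarded.
\end{proof}

\begin{proposition}\label{prop:lower}
If $P$ is a traffic plan for a demand $\pi$, then $K_\pi(M)\le12\,\cE_{\chi_M}(P)$ for all $M>0$.
\end{proposition}
\begin{proof}
Assume that the right-hand side is finite. Let $\Omega$ be the union of the images of $N:=\lfloor1/M\rfloor$ independent curves with law $P$, and let $g(\gamma):=\int_{\{\gamma\notin\Omega\}}|\dot\gamma|\dd t$. Count for each sampled curve only the length outside the previous ones. Writing $\theta=\theta_P(\gamma(t))$, we find
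\begin{align*}
\mathbb E\,\cH^1(\Omega)&\le\iint\sum_{k=0}^{N-1}(1-\theta)^k|\dot\gamma|\dd t\dd P,&\mathbb E\int g\dd P&=\iint(1-\theta)^N|\dot\gamma|\dd t\dd P.
\end{align*}
The sum is at most $\min\{N,1/\theta\}\le\chi_M(\theta)/M$. Also $(1-\theta)^N\le\chi_M(\theta)$, since $\theta(1-\theta)^N\le1/(N+1)$. So we can fix a sample with
\[M\cH^1(\Omega)+\int g\dd P\le2\,\cE_{\chi_M}(P).\]

Apply Lemma \ref{lem:pc} to the connected components of $\Omega$, with their lengths as weights and their distances as costs. Add a shortest segment for each edge of $G$. Each component of $G$ then gives a compact connected set, and these sets have total length at most $3\cH^1(\Omega)$. Parametrizing those which are not single points, we get a family $F$ with $|F|\le6\cH^1(\Omega)$.

Let $\gamma$ go from $x$ to $y$. Its passages between the components of $\Omega$ connect those that it visits by a graph of cost at most $g(\gamma)$. By the lemma, either $\cH^1(\operatorname{im}\gamma)\le2g(\gamma)$, or $\gamma$ meets one of the sets above, say $\Sigma$, with $\cH^1(\operatorname{im}\gamma\setminus\Sigma)\le2g(\gamma)$. In the first case $|x-y|\le2g(\gamma)$. In the second, both $x$ and $y$ are within $2g(\gamma)$ of $\Sigma$. Thus $\rho_F(x,y)\le4g(\gamma)$, and the claim follows by integration.
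\end{proof}

It is now enough to consider finitely many agents and elementary weights.

\begin{proposition}\label{prop:limit}
Let $\pi$ be a demand, $T>0$, and $A_k,s_k>0$ for $k=0,\dots,\kappa$. Suppose that for every finite demand $\pi'$ supported in $\supp\pi$ and every $\delta>0$ there is $\eeta'\in\cA_T(\pi')$ with
\[\cL_{\chi_M}(\eeta')\le\sum_kA_kK_{\pi'}(s_kM)+\delta\qquad\text{for all }M>0.\]
Then there is $\eeta\in\cA_T(\pi)$ such that, for every weight $\psi$ and every traffic plan $P$ for $\pi$,
\[\cL_\psi(\eeta)\le24\sum_kA_k\,\cE_{\psi(\cdot/s_k)}(P).\]
\end{proposition}
\begin{proof}
Take finitely supported probability measures $\pi_n\to\pi$ on $\supp\pi$, and the corresponding plans $\eeta_n$ with $\delta=1/n$. On $\supp\pi$ the functions $\rho_F$ are uniformly bounded and uniformly Lipschitz, so $K_{\pi_n}\to K_\pi$. The plans $\eeta_n$ are tight by the Arzel\`a--Ascoli theorem, and a subsequence converges to some $\eeta\in\cA_T(\pi)$.

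The $M$-cost is l.s.c. along this sequence (cf. Section 3 of \cite{BoCM}). Indeed, let $\varphi_j(z):=(1-j|z|)^+$. The functions $\chi_M\big((\varphi_j*\ev_{t\sharp}\eeta)(x)\big)$ are continuous in $(t,x,\eeta)$ and increase to $\chi_M(\Mul_{\eeta}(t,x))$. Hence $\int\chi_M(\Mul_{\eeta}(t,\gamma(t)))|\dot\gamma|\dd t$ is jointly l.s.c. in $\eeta$ and in the $1$-Lipschitz curve $\gamma$, and we can integrate it against $\eeta_n\otimes\delta_{\eeta_n}\to\eeta\otimes\delta_{\eeta}$. Since $\chi_{sM}=\chi_M(\cdot/s)$, Proposition \ref{prop:lower} gives
\begin{equation}\label{eq:elem}
\cL_\psi(\eeta)\le12\sum_kA_k\,\cE_{\psi(\cdot/s_k)}(P)
\end{equation}
for $\psi=\chi_M$ and all $M>0$. By monotone convergence \eqref{eq:elem} also holds for $\psi=1$ and, dividing by $M\downarrow0$, for $\psi(m)=1/m$.

For a general weight let $\tau(m):=\inf_{m'>0}\psi(m')(m+m')$. This function is concave and non-decreasing, and $m\psi(m)\le\tau(m)\le2m\psi(m)$. Therefore
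\[\frac{\tau(m)}m=c+\frac{c'}m+\int_{(0,\infty)}\chi_M(m)\dd\lambda(M)\]
with $c,c'\ge0$ and $\lambda=-\tau''\ge0$. So \eqref{eq:elem} holds for the weight $\tau(m)/m$, and for $\psi$ with twice the constant.
\end{proof}

\section{Networks and timetables}\label{sec:networks}
Agents are easy to synchronize if each of them follows a bounded number of arcs of trees. In this section we construct short networks with that property.

\begin{definition}[Networks and itineraries]
A \emph{network} is a finite disjoint union $\cT$ of finite metric trees, with a map $\iota:\cT\to\R^d$ which is $1$-Lipschitz on each tree. Edges of length zero are collapsed. A \emph{ride} is an arc in one of the trees. An \emph{itinerary} from $p$ to $q$ is a finite sequence of rides whose images form a path from $p$ to $q$. All their lengths are measured in $\cT$.
\end{definition}

\begin{lemma}\label{lem:timetable}
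Suppose that each agent $a$ has an itinerary in $\cT$ with at most six rides and total length at most $\Lambda$. Let $\load(z)$ be the sum of the masses $m_a$ over all rides containing $z\in\cT$. The agents can follow their itineraries in time $13\Lambda$, with speed at most one, so that for every $M>0$ the $M$-cost is at most
\[28\int_{\cT}\min\{M,\load(z)\}\dd z.\]
\end{lemma}
\begin{proof}
Root each tree, and let $h$ be the distance from the root. A ride consists of a part towards the root and a part away from it. Let the agent cover them at unit speed, in such a way that $t+h\in\Lambda\Z$ in the first part and $t-h\in\Lambda\Z$ in the second. This requires a wait shorter than $\Lambda$ before each of the at most twelve parts.

Each point $z$ is then crossed at no more than $14$ instants in each direction. The agents taking part in one crossing have total mass $m\le\load(z)$ and multiplicity at least $m$. Together they pay at most $m\chi_M(m)=\min\{M,m\}$ per unit length.
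\end{proof}

The following is a version of the construction in \cite{KRY}.

\begin{lemma}\label{lem:access}
Let $\sigma$ be a track, $Z$ a finite subset of its image, and $Y$ a compact set with $\dist(\sigma,Y)\le|\sigma|$. Each $z\in Z$ can be joined by a segment to a successor in the disjoint union $Z\sqcup Y$, so that the segments have total length at most $4|\sigma|$, and the chain of successors of $z$ reaches $Y$ after a length at most $3\dist(z,Y)$.
\end{lemma}
\begin{proof}
Choose parameters $t_1<t_2<\dots$ for the points of $Z$, and let $f(t):=\dist(\sigma(t),Y)\le2|\sigma|$. Call $t_1$ an exit. After an exit $t'$, the next exit is the first $t_j>t'$ with $t_j-t'>f(t_j)$. The successor of an exit is a nearest point of $Y$, and that of any other $\sigma(t_j)$ is $\sigma(t_{j-1})$. The segments of the first kind have total length at most $3|\sigma|$, and the others at most $|\sigma|$. If $t'$ is the last exit with $t'\le t_j$, the chain from $\sigma(t_j)$ has length at most $t_j-t'+f(t')\le2(t_j-t')+f(t_j)\le3f(t_j)$.
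\end{proof}

The next lemma is the main geometric step. A single short tree serves all pairs of points, apart from those near an exceptional set at each scale. The sizes of these sets are summable over the scales, with no dependence on the dimension.

\begin{lemma}\label{lem:tree}
Let $\sigma$ be a track of length $L$, and $Z$ a finite subset of its image. There are a network consisting of one tree $\cT$ of length at most $6L$, points $\hat p\in\cT$ with $\iota(\hat p)=p$ for $p\in Z$, and finite sets $S_j\subset\cT$, $j\in\Z$, all but finitely many of them empty, such that
\[\sum_j10^j\,\#S_j\le4L\]
and, whenever $p,q\in Z$ and $|p-q|\le10^j$,
\begin{equation}\label{eq:dichotomy}
\dist_{\cT}\big(\hat p,\{\hat q\}\cup S_j\big)\le28\cdot10^j.
\end{equation}
\end{lemma}
\begin{proof}
We repeatedly modify a tree $\cT$ and a closed subtree $W$, its \emph{core}. Initially $\cT=W=[0,L]$ and $\iota=\sigma$, with any choice of the points $\hat p$. The \emph{foot} of a point of $\cT$ is its nearest point in $W$, and its \emph{depth} is its distance from $W$.

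There is one stage for each $j$ with $\min\{|p-q|:p,q\in Z,\ p\ne q\}\le10^j<L$, in increasing order. For the other $j$ we put $S_j=\emptyset$, and \eqref{eq:dichotomy} is trivial once $\cT$ has length at most $6L$. Consider stage $j$ and let $r:=10^j$. At its beginning all depths will be at most $r$.

\emph{Pruning.} Choose a root $o\in W$. Keep in the core only $o$ and the points having a descendant in $W$ at distance at least $r$. This leaves $\cT$ unchanged, and all depths are now at most $2r$. Let $\Delta_j$ be the length removed from the core. Below each leaf other than $o$ an arc of length at least $r$ has been removed, and these arcs are disjoint. We \emph{mark} $o$ and the leaves and branch points of the new core, which are at most $1+2\Delta_j/r$ points. During the rest of the stage we preserve the following property:
\begin{itemize}
\item[$(*)$] the marks lie in $W$, and unmarked points of $W$ have degree two in $W$; a point has depth at most $2r$ if its foot is unmarked, and at most $10r$ otherwise.
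\end{itemize}

\emph{Surgery.} Suppose that $p,q\in Z$ satisfy $|p-q|\le r$, that $\hat p,\hat q$ have feet $u,v$, and that $u$ is at tree distance more than $16r$ from $v$ and from every mark. By $(*)$,
\[|\iota(u)-\iota(v)|\le2r+r+10r=13r.\]
Add to $\cT$ and to $W$ an edge of length $13r$ from $u$ to $v$, on which $\iota$ is affine. Let $[u,u']$ be the initial part, of length $16r$, of the old arc from $u$ to $v$. It contains no mark. Remove its interior from $W$, and cut $\cT$ at its midpoint. The midpoint is replaced by two copies, one of which keeps any side branches and labels. Finally, mark $u,u',v$.

Both $\cT$ and $W$ are trees again. A depth changes only if the old foot was inside $[u,u']$. Such a depth was at most $2r$ and grows by at most $8r$, and the new foot is marked. So $(*)$ persists. Each surgery shortens the core by $3r$, hence after a finite number $n_j$ of them no further surgery is possible. This ends the stage, with all depths at most $10r$, as required for the next one.

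At this moment, let $S_j$ be the set of marks and take $p,q$ with $|p-q|\le r$. If the foot $u$ of $\hat p$ is within $16r$ of a mark, then $\dist_{\cT}(\hat p,S_j)\le26r$. Otherwise $u$ is unmarked and within $16r$ of the foot of $\hat q$, so $\dist_{\cT}(\hat p,\hat q)\le2r+16r+10r$. Thus \eqref{eq:dichotomy} holds. At each surgery of a later stage, we add both copies of the cut point to $S_j$. This preserves \eqref{eq:dichotomy}, because an arc starting at $\hat p$ either survives the cut or leads to one of these copies.

The core had initial length $L$, so $\sum_j(\Delta_j+3\cdot10^jn_j)\le L$. The final tree has length $L+13\sum_j10^jn_j\le6L$. Moreover $\#S_j\le1+2\Delta_j10^{-j}+3n_j+2\sum_{i>j}n_i$, and summing over the stages gives
\[\sum_j10^j\,\#S_j\le\tfrac{10}9L+\sum_j\Big(2\Delta_j+\big(3+\tfrac29\big)10^jn_j\Big)\le4L.\qedhere\]
\end{proof}

From now on we fix parameters $\kappa\ge1$ and $N_0,\dots,N_\kappa\ge1$ with $N_\kappa\ge6^d$, and set
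\begin{equation}\label{eq:param}
s_0:=N_0,\qquad s_k:=\frac{N_k}{N_0\cdots N_{k-1}}\quad(1\le k\le\kappa).
\end{equation}
The constants $C$ do not depend on them. We connect the exceptional sets by iterating the distinction between dense and sparse neighbourhoods, which is customary for spanners.

\begin{proposition}\label{prop:transfer}
Let $X$ be a finite union of tracks, each of length at least $r$, with total length $L$, and let $Z\subset X$ be finite. There is a network, whose edges have \emph{ranks} $k=0,\dots,\kappa$, such that
\begin{itemize}
\item[i)] the edges of rank $k$ have total length at most $C5^ks_kL$;
\item[ii)] any $p,q\in Z$ with $|p-q|\le3r$ are joined by an itinerary with at most five rides, whose length in rank $k$ is at most $C5^k|p-q|$.
\end{itemize}
\end{proposition}
\begin{proof}
Two points at distance at most $3r$ lie on equal or $3$-adjacent tracks. By Lemma \ref{lem:merge} we may therefore treat each component of the adjacency graph separately, as a single track. Take $\cT$ and $S_j$ from Lemma \ref{lem:tree}, and give rank $0$ to the edges of $\cT$.

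Fix $j$, and let $H_0:=\iota(S_j)$ and $\varrho_k:=57\cdot5^k10^j$. Call $z\in H_k$ \emph{crowded} if $\overline{B(z,\varrho_k)}$ contains more than $N_k$ points of $H_k$. Let $H_{k+1}$ be a maximal set of crowded points with mutual distances larger than $2\varrho_k$. Their balls are disjoint, so $\#H_{k+1}\le\#H_k/N_k$. By comparison of volumes, a ball of radius $\varrho_\kappa=5\varrho_{\kappa-1}$ contains at most $6^d$ points of $H_\kappa$. Hence no point of $H_\kappa$ is crowded.

We add to the network a forest with vertices $(k,z)$, $z\in H_k$. In it, each crowded $(k,z)$ is joined by an edge of length $2\varrho_k$ to one parent $(k+1,z')$ with $|z-z'|\le2\varrho_k$. We also add an isolated edge of length $\varrho_k$ from each non-crowded $z\in H_k$ to each point of $H_k\cap\overline{B(z,\varrho_k)}$. All these edges are mapped affinely onto the corresponding segments and have rank $k$. Their total length is at most
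\[2\varrho_kN_k\,\#H_k\le114\cdot5^ks_k\,10^j\#S_j.\]
Summing over $j$ gives i).

For $p\ne q$ choose $j$ with $10^{j-1}<|p-q|\le10^j$. If $\dist_{\cT}(\hat p,\hat q)\le28\cdot10^j$, one ride suffices. Otherwise we apply \eqref{eq:dichotomy} to $(p,q)$ and to $(q,p)$. Two rides of length at most $28\cdot10^j$ join $p,q$ to points of $H_0$ at distance at most $\varrho_0$. As long as the two current points of $H_k$ are both crowded, replace them by their parents, whose distance is at most $5\varrho_k=\varrho_{k+1}$. When one of them is not crowded, they are joined by an isolated edge. The itinerary consists of a ride in $\cT$, one up the forest, this edge, one down the forest, and one in $\cT$. This proves ii).
\end{proof}

\section{Synchronization at a universal price}\label{sec:universal}
We now combine the almost optimal families for different values of $M$. The first step is the selection of levels used in \cite{GP}.

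\begin{lemma}\label{lem:levels}
Let $\pi$ be a finite demand with $D(\pi)>0$, and $\delta>0$. There are families $F_0,\dots,F_n$ such that $R(F_0)=0$, $F_n=\emptyset$,
\[|F_{i+1}|\le|F_i|/2,\qquad R(F_{i+1})\ge8R(F_i),\]
and $\min_i\big(M|F_i|+R(F_i)\big)\le16K_\pi(M)+\delta$ for all $M>0$.
\end{lemma}
\begin{proof}
The family of the segments $[x_a,y_a]$ has $R=0$, so its cost is at most $\delta/8$ for small $M$. For $M\ge1$ the empty family is optimal, by \eqref{eq:long}. Adding almost optimal families for finitely many dyadic values of $M$, we get a finite list which achieves $2K_\pi(M)+\delta/8$ for every $M$.

Order the list by increasing $R$, with $\emptyset$ last. Keep the first family, and then keep a family only if its length is at most half that of the last one kept. Next go through the survivors backwards from $\emptyset$, and keep a family only if its $R$ is at most one eighth of that of the last one kept. For every $F$ in the initial list, there remains a family $F'$ with $|F'|\le2|F|$ and $R(F')\le8R(F)$.
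\end{proof}

An agent may use arbitrarily many levels, so we cannot reserve a separate time interval for each of them. The timetable will be organized by the size of the clusters of tracks instead.

\begin{proposition}\label{prop:main}
Let $\pi$ be a finite demand and $\delta>0$. There is $\eeta\in\cA_T(\pi)$ with $T\le C5^\kappa D(\pi)$, assigning one trajectory to each agent, such that
\[\cL_{\chi_M}(\eeta)\le C\sum_{k=0}^\kappa5^kK_\pi(s_kM)+\delta\qquad\text{for all }M>0.\]
\end{proposition}
\begin{proof}
Let $D:=D(\pi)$ and $\ell_a:=|x_a-y_a|$. Agents with $\ell_a=0$ stay at rest and are ignored. Take $F_0,\dots,F_n$ from Lemma \ref{lem:levels}, with a small tolerance $\delta'$, and write $R_i:=R(F_i)$ and $\rho_i(a):=\rho_{F_i}(x_a,y_a)$.

\emph{Step 1: the levels used by an agent.} Define
\[\xi_0(a):=0,\qquad\xi_{i+1}(a):=4\xi_i(a)+3\rho_{i+1}(a).\]
The growth of $R_i$ gives
\begin{equation}\label{eq:xi}
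\sum_am_a\xi_i(a)=3\sum_{h\le i}4^{i-h}R_h\le6R_i.
\end{equation}
Since $\xi_n(a)\ge3\ell_a$, there is $n_a<n$ with $\xi_{n_a}(a)\le\ell_a<\xi_{n_a+1}(a)$. For $i\le n_a$ we have $\rho_i(a)\le\ell_a/3$. By \eqref{eq:long}, $\rho_i(a)$ is realized by a track $\sigma_i(a)\in F_i$ of length at least $2\ell_a/3$. Let $x_i(a),y_i(a)$ be points of it nearest to $x_a,y_a$, so that $x_0(a)=x_a$ and $y_0(a)=y_a$. For $i<n_a$, the tracks $\sigma_i(a)$ and $\sigma_{i+1}(a)$ both pass within $\ell_a/3$ of $x_a$, hence they are $1$-adjacent.

\emph{Step 2: clusters.} An \emph{$i$-cluster} is a component $U$ of the $1$-adjacency graph on $F_i\sqcup\dots\sqcup F_n$. Cover it by a track of length $4|U|$, using Lemma \ref{lem:merge}. Its \emph{size} is the largest $r\in\{D,D/2,D/4,\dots\}$ with $r\le4|U|$. Let $X_{i,r}$ be the union of the covering tracks of the $i$-clusters of size $r$. For fixed $i$, the covering tracks of all sizes have total length at most $8|F_i|$.

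For $i\le n_a$ let $r_i(a)$ be the size of the $i$-cluster $U$ containing $\sigma_i(a)$. Either $r_i(a)=D$ or $r_i(a)>2|U|\ge4\ell_a/3$. If $i<n_a$, then $U$ contains $\sigma_{i+1}(a)$, and with it the whole $(i+1)$-cluster of that track. Consequently
\begin{equation}\label{eq:sizes}
\ell_a\le r_{n_a}(a)\le\dots\le r_0(a),\qquad x_{i+1}(a),\,y_{i+1}(a)\in X_{i,r_i(a)}\quad(i<n_a).
\end{equation}

\emph{Step 3: the networks.} Fix a size $r$. For $i=0,\dots,n-1$ in turn, let $Z_{i,r}$ consist of all the points $x_h(a),y_h(a)$ lying in $X_{i,r}$, and of the successors chosen in the target set $X_{i,r}$ at the previous level. Assign each point of $Z_{i,r}$ to one track of $X_{i,r}$ containing it. Apply Lemma \ref{lem:access}, with $Y=X_{i+1,r}$, to each of these tracks which is within distance $r$ of $Y$. Call the resulting segments \emph{access edges} of level $i$, and give them rank $0$.

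Regard $(i,z)$, $z\in Z_{i,r}$, as distinct vertices. Each has at most one successor, and chains of successors never close up. So the access edges of all levels form a forest, in which every chain of successors is a single ride.

Let $\cT_r$ be the disjoint union of this forest and of the networks given by Proposition \ref{prop:transfer} for $X_{i,r}$ and $Z_{i,r}$, $0\le i<n$. We call the latter \emph{transfer networks} of level $i$. In all the $\cT_r$ together,
\begin{equation}\label{eq:length}
\text{the edges of level $i$ and rank $k$ have length at most }C5^ks_k|F_i|.
\end{equation}

\emph{Step 4: the itineraries.} Fix $a$ and omit it from $\xi_i,\rho_i,r_i$. Starting from $p_0:=x_a$, we define points $p_i\in Z_{i,r_i}$, $i\le n_a$, with $|p_i-x_a|\le\xi_i$. Given $p_i$ with $i<n_a$, observe that
\[|p_i-x_{i+1}(a)|\le\xi_i+\rho_{i+1}\le\xi_{i+1}\le\ell_a\le r_i.\]
\begin{itemize}
\item If $r_{i+1}=r_i$, then $x_{i+1}(a)\in X_{i+1,r_i}$. The access edges of level $i$ lead from $p_i$ to a point $p_{i+1}\in Z_{i+1,r_i}$, after a length at most $3(\xi_i+\rho_{i+1})=\xi_{i+1}-\xi_i$.
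\item If $r_{i+1}<r_i$, put $p_{i+1}:=x_{i+1}(a)$. By \eqref{eq:sizes}, it is reached through the transfer network of level $i$ in $\cT_{r_i}$.
\end{itemize}
In both cases $|p_{i+1}-x_a|\le\xi_{i+1}$. Define $q_i$ in the same way, starting from $y_a$. Since
\[|p_{n_a}-q_{n_a}|\le3\ell_a\le3\min\{r_{n_a},\xi_{n_a+1}\},\]
these two points are joined in the transfer network of level $n_a$ in $\cT_{r_{n_a}}$. The agent visits $p_0,\dots,p_{n_a},q_{n_a},\dots,q_0$ in this order. By construction,
\begin{equation}\label{eq:travel}
\text{agent $a$ travels at most $C5^k\xi_{i+1}(a)$ on edges of level $i$ and rank $k$.}
\end{equation}

\emph{Step 5: the timetable.} We reserve one time interval for each size, in decreasing order, and then a second interval for each size, in increasing order. The journey from $p_0$ to $q_{n_a}$ takes place in the first intervals, and the rest in the second ones. In an interval of size $r$ only $\cT_r$ is used. This is compatible with the itineraries by \eqref{eq:sizes}.

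In one such interval an agent makes at most one access ride, of length at most $\xi_{n_a}(a)\le r$, and at most one transfer. This amounts to at most six rides, of total length at most $\Lambda_r:=C5^\kappa r$. We apply Lemma \ref{lem:timetable} in each interval. The total time is $\sum_r26\Lambda_r\le C5^\kappa D$, and
\[\cL_{\chi_M}(\eeta)\le56\sum_r\int_{\cT_r}\min\{M,\load(z)\}\dd z,\]
where the load now counts the rides of both intervals.

Fix a rank $k$ and any $i\in\{0,\dots,n\}$. Bound the integrand by $M$ on levels $h\ge i$, and by the load on levels $h<i$. By \eqref{eq:xi}, \eqref{eq:length} and \eqref{eq:travel}, the edges of rank $k$ contribute at most
\[C5^k\Big(s_kM\sum_{h\ge i}|F_h|+\sum_{h<i}R_{h+1}\Big)\le C5^k\big(s_kM|F_i|+R_i\big).\]
The minimum over $i$ is at most $C5^k(K_\pi(s_kM)+\delta')$. We conclude by summing over $k$ and taking $\delta'$ small enough.
\end{proof}

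\begin{corollary}\label{cor:fixed}
There is an absolute constant $T_0\ge1$ such that, for every finite demand $\pi$ and $\delta>0$, the agents can be moved in time $T_0D(\pi)$ with $M$-cost at most $C_dK_\pi(M)+\delta$ for all $M>0$.
\end{corollary}
\begin{proof}
Take $\kappa=1$, $N_0=1$ and $N_1=6^d$.
\end{proof}

For power weights, another choice of the parameters removes the dimension from the cost.

\begin{theorem}[Universal price of simultaneity]\label{thm:universal}
There is an absolute constant $C$ with the following property. For every $d\ge2$, every $\alpha\in[0,1]$, every demand $\pi$ on $\R^d\times\R^d$ and every $T\ge Cd^3D(\pi)$, the weight $\psi(m)=m^{\alpha-1}$ satisfies
\[E_\psi(\pi)\le V_\psi(T,\pi)\le C\,E_\psi(\pi).\]
\end{theorem}
\begin{proof}
For $\alpha=1$ straight motion is optimal in both problems. For $\alpha<1$ let
\[\kappa:=\lceil\log_2d\rceil,\qquad N_k:=10^{(2^k+1)/(1-\alpha)}.\]
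Then $N_\kappa\ge6^d$ and $5^\kappa\le5d^3$. Since $\sum_{h<k}(2^h+1)=2^k-1+k$, formula \eqref{eq:param} gives $s_k^{1-\alpha}=10^{2-k}$. Moreover $\psi(\cdot/s)=s^{1-\alpha}\psi$. By Propositions \ref{prop:main} and \ref{prop:limit} there is $\eeta\in\cA_T(\pi)$ with
\[\cL_\psi(\eeta)\le C\sum_{k\ge0}5^k10^{2-k}\,\cE_\psi(P)\le C\,\cE_\psi(P)\]
for every traffic plan $P$ for $\pi$.
\end{proof}

\section{The price of a deadline}\label{sec:deadline}
We finally consider horizons close to $D(\pi)$. The agents with the longest trips must then move almost in a straight line and can hardly wait. The next lemma shows that about $\eps^{-d}$ vehicles per unit volume still suffice. Its anisotropic boxes are those of wave packet decompositions in harmonic analysis. We write $[x]$ for a point of $\eps\Z^d$ nearest to $x$.

\begin{lemma}\label{lem:express}
Let $0<\eps\le1/4$. Consider finitely many agents of total mass $m$, each with two points $x,z$ such that $|x-z|=1/2$, where all the points $x$ lie in one ball of radius $2\sqrt d$. The agents can be moved from $[x]$ to $[z]$ in time $1/2+C_d\eps$, with speed at most one and with $M$-cost at most $C_d\min\{m,\eps^{-d}M\}$ for all $M>0$.
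\end{lemma}
\begin{proof}
Let $\eps_k:=2^{-k/(2d)}\eps$, and let $k_*\ge2$ be the largest integer with $\eps_{k_*}\le2^{-k_*}$. Then
\begin{equation}\label{eq:kstar}
2^{-k_*}\le2\eps,\qquad\eps\le2^{-k_*/2}.
\end{equation}
For $2\le k\le k_*$ put $a_k:=(2^k\eps_k)^{1/2}$ and $b_k:=2^{-k}a_k$. Thus $a_k\le1$, $\eps_k\le b_k\le2^{-k}$ and $a_kb_k=\eps_k$. Fix a maximal $a_k$-separated subset of the unit sphere. For each of its elements $u$, fix a rectangular lattice with mesh $\eps_k$ along $u$ and $b_k$ in the orthogonal directions.

The \emph{stations} of index $k$ are the numbers $s=2^{-k}$ and $s=1/2-2^{-k}$. Consider an agent, with direction $v:=2(z-x)$. At such a station it receives a \emph{label} $(u,w)$, where $u$ is an element of the net with $|u-v|\le a_k$, and $w$ is a point of the corresponding lattice nearest to $x+sv$. The error $f:=w-x-sv$ satisfies
\begin{equation}\label{eq:error}
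|f|\le C_db_k,\qquad|f\cdot v|\le\eps_k+a_k|f|\le C_d\eps_k.
\end{equation}
The number of labels used at this station is at most $C_da_k^{1-d}b_k^{1-d}\eps_k^{-1}=C_d\eps_k^{-d}$. The agent follows the polygonal line from $[x]$ through its points $w$ to $[z]$.

Let $s'=s+h$ be the station following $s$, with label $(u',w')$ and error $f'$. Its index is $k\pm1$, and $h$ is comparable to $2^{-k}$. By \eqref{eq:error},
\[|w'-w|^2=h^2+2h(f'-f)\cdot v+|f'-f|^2\le h^2+C_dh\eps_k.\]
So all agents can make this step, at constant velocity, in a common time interval of length $h+C_d\eps_k$. The first and the last step have length at most $C_d\eps$, by \eqref{eq:kstar}, and also receive common intervals. The total time is at most $1/2+C_d\eps$.

Agents with the same pair $(w,w')$ travel together, so we count these pairs. Given $(u,w)$, there are at most $C_d$ possible $u'$. Consider
\[\zeta:=w'-w-hu=f'-f+h(v-u).\]
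Since $(v-u)\cdot v=|v-u|^2/2$, we have $|\zeta|\le C_db_k$ and $|\zeta\cdot v|\le C_d\eps_k$, whence $|\zeta\cdot u'|\le C_d\eps_k$. This leaves at most $C_d$ possible $w'$. The step is therefore made by at most $C_d\eps_k^{-d}$ groups. Similarly, the first and the last step are made by at most $C_d\eps_{k_*}^{-d}$ groups, because only $C_d$ points of $\eps\Z^d$ are within $C_d\eps$ of a given $w$.

Now $N$ groups of total mass $m$ pay at most $\min\{m,NM\}$ per unit time, and $\eps_k^{-d}=2^{k/2}\eps^{-d}$. The $M$-cost is thus at most
\[C_d\Big(\sum_{k=2}^{k_*}2^{-k}2^{k/2}+\eps\,2^{k_*/2}\Big)\min\{m,\eps^{-d}M\},\]
and we conclude by \eqref{eq:kstar}.
\end{proof}

\begin{proposition}\label{prop:tight}
Let $\pi$ be a finite demand with $D(\pi)\le1$, and let $\eps\in(0,1]$, $\delta>0$. There is $\eeta\in\cA_{1+\eps}(\pi)$ with $\cL_{\chi_M}(\eeta)\le C_dK_\pi(\eps^{-d}M)+\delta$ for all $M>0$.
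\end{proposition}
\begin{proof}
Let $c:=1/(4T_0)$. Since $K_\pi(sM)\le sK_\pi(M)$ for $s\ge1$, it suffices to assume $\eps\le c$ and to obtain the horizon $1+C_d\eps$. Corollary \ref{cor:fixed} takes care of the agents with $|x-y|\le4c$. So we may assume that $|x-y|>4c$ for all agents.

For each agent choose $z$ with $|x-z|=|z-y|=1/2$, which is possible as $d\ge2$. The agents move in four consecutive phases,
\[x\to[x]\to[z]\to[y]\to y.\]

Let $\pi'$ be the image of $\pi$ under $(x,y)\mapsto(x,[x])$. We claim that $K_{\pi'}\le C_dK_\pi$. Given $F$, drop its tracks shorter than $\eps$. Attach to each remaining $\sigma$, by segments, the points of $\eps\Z^d$ within distance $(1+\sqrt d)\eps$ of it. There are at most $C_d|\sigma|/\eps$ of them, so we obtain a family $F'$ with $|F'|\le C_d|F|$. If $\rho_F(x,y)<\eps$, the track realizing it is kept, by \eqref{eq:long}, and its extension contains $[x]$. Hence $\rho_{F'}(x,[x])\le\rho_F(x,y)$. Otherwise $\rho_{F'}(x,[x])\le\sqrt d\,\eps\le\sqrt d\,\rho_F(x,y)$. This proves the claim. By Corollary \ref{cor:fixed}, the first phase takes time $C_d\eps$ and has $M$-cost at most $C_dK_\pi(M)$, up to an arbitrarily small error. The last phase is symmetric.

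For the two middle phases, partition $\R^d$ into unit cubes $Q$. Let $m_Q$ be the mass of the agents with $x\in Q$, and apply Lemma \ref{lem:express} twice to each of these groups. This takes time $1+C_d\eps$ and costs at most $C_d\sum_Q\min\{m_Q,\eps^{-d}M\}$. It remains to check that
\[\sum_Q\min\{m_Q,M'\}\le C_dK_\pi(M')\qquad\text{for all }M'>0.\]
Given $F$, at most $C_d|F|$ cubes are within distance $1$ of a track of length at least $c$. They contribute at most $C_dM'|F|$. By \eqref{eq:long}, all agents starting in the other cubes have $\rho_F\ge c$, so those cubes contribute at most $R(F)/c$.
\end{proof}

The factor $\eps^d$ cannot be improved.

\begin{proposition}\label{prop:sharp}
Let $m=1/N$, with $N$ a positive integer. Let $\pi_m$ be the law of $(x,x+v)$, where $x$ is uniform on $N$ disjoint unit cubes and $v$ is independent and uniform on the unit sphere. For every weight $\psi$ and $0<\eps\le1/64$,
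\[E_\psi(\pi_m)\le C_d\int_0^1\psi(mr^d)\dd r,\qquad V_\psi(1+\eps,\pi_m)\ge c_d\,\psi(m\eps^d).\]
\end{proposition}
\begin{proof}
The first bound comes from the usual dyadic construction (cf. \cite{Xia,BW}). The agents starting in one unit cube have mass $m$, and their endpoints lie in a cube of side $3$. Send each of them to its centre through the centres of the dyadic subcubes containing $x$, and then in the same way to $x+v$. If a subcube of generation $k$ contains a mass $\mu$ of origins, or of destinations, then on the segment to its parent these agents pay at most
\[C_d2^{-k}\mu\psi(\mu)\le C_d2^{-k}(\mu+m2^{-kd})\,\psi(m2^{-kd}).\]
Summing over the subcubes and the $N$ cubes gives $C_d\sum_k2^{-k}\psi(m2^{-kd})$, which is bounded by the stated integral.

Now let $T=1+\eps$ and $\eeta\in\cA_T(\pi_m)$. For $\eeta$-a.e. $\gamma$, with $x=\gamma(0)$ and $v=\gamma(T)-x$,
\[\int_0^T(1-\dot\gamma\cdot v)\dd t=\eps,\qquad1-\dot\gamma\cdot v\ge\tfrac12|\dot\gamma-v|^2.\]
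It follows that, for all $t$,
\begin{equation}\label{eq:cyl}
|(\gamma(t)-x-tv)\cdot v|\le\eps,\qquad|\gamma(t)-x-tv|\le2\sqrt\eps.
\end{equation}
Call $\gamma$ \emph{straight} at time $t$ if $|\dot\gamma(t)-v|\le4\sqrt\eps$, and let $\beta(t)$ be the mass of the other curves. By Chebyshev's inequality, $\int_0^T\beta\dd t\le1/8$.

For a.e. $t$, each atom of $\ev_{t\sharp}\eeta$ has a velocity $u$. For a straight curve in this atom, $v$ is within $4\sqrt\eps$ of $u$, an event of probability at most $C_d\eps^{(d-1)/2}$. Given $v$, \eqref{eq:cyl} confines $x$ to a cylinder of volume $C_d\eps^{(d+1)/2}$, and the density of $x$ is at most $m$. So the straight curves in one atom have mass at most $Bm\eps^d$, where $B\ge1$ depends only on $d$.

In an atom of mass larger than $2Bm\eps^d$ the straight curves are therefore a minority. Hence those with multiplicity at most $2Bm\eps^d$ have total mass at least $1-2\beta(t)$. Their speed is at least $1/2$, and by \eqref{eq:doubling}
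\[\cL_\psi(\eeta)\ge\tfrac12\big(T-\tfrac14\big)\psi(2Bm\eps^d)\ge c_d\,\psi(m\eps^d).\qedhere\]
\end{proof}

To state the conclusion, we define the worst-case \emph{price} of the slack $\eps$, and the effect on $\psi$ of a dilution by $\eps^d$:
\[\Pi_\psi(\eps):=\sup_{\pi:\,0<E_\psi(\pi)<\infty}\frac{V_\psi\big((1+\eps)D(\pi),\pi\big)}{E_\psi(\pi)},\qquad\Psi(\eps):=\sup_{0<m\le1}\frac{\psi(\eps^dm)}{\psi(m)}\le\eps^{-d}.\]

\begin{theorem}[Sharp price of a deadline]\label{thm:deadline}
Let $d\ge2$ and $\eps\in(0,1]$.
\begin{itemize}
\item[i)] For every demand $\pi$ there is one plan $\eeta\in\cA_{(1+\eps)D(\pi)}(\pi)$ such that, for all weights $\psi$,
\[\cL_\psi(\eeta)\le C_d\,E_{\psi(\eps^d\,\cdot)}(\pi)\le C_d\,\Psi(\eps)\,E_\psi(\pi).\]
\item[ii)] If a weight satisfies $\int_0^1\psi(mr^d)\dd r\le A\psi(m)$ for some $A<+\infty$ and all $m\in(0,1]$, then
\[\frac{c_d}A\,\Psi(\eps)\le\Pi_\psi(\eps)\le C_d\,\Psi(\eps).\]
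\end{itemize}
In particular, $\Pi_\psi(\eps)$ has order $\eps^{-d(1-\alpha)}$ for $\psi(m)=m^{\alpha-1}$ with $1-1/d<\alpha\le1$, and order $1+|\log\eps|$ for $\psi(m)=1+\log^+(1/m)$.
\end{theorem}
\begin{proof}
The case $D(\pi)=0$ is trivial, and by scaling we may assume $D(\pi)=1$. Then i) follows from Propositions \ref{prop:tight} and \ref{prop:limit}, and it gives the upper bound in ii).

Note that $A\ge1$. For $\eps>1/64$ the lower bound holds because $\Pi_\psi\ge1$ and $\Psi\le64^d$. For $\eps\le1/64$, take $m\in(0,1]$ and $m':=1/\lceil1/m\rceil\in[m/2,m]$. Proposition \ref{prop:sharp} and \eqref{eq:doubling} yield
\[\Pi_\psi(\eps)\ge\frac{c_d}A\,\frac{\psi(\eps^dm')}{\psi(m')}\ge\frac{c_d}{2A}\,\frac{\psi(\eps^dm)}{\psi(m)}.\]
The two examples satisfy the assumption of ii), with $A=(1-d(1-\alpha))^{-1}$ and $A=1+d$ respectively.
\end{proof}

Thus, for every weight and every $T>D(\pi)$, the simultaneous problem has finite value exactly when the geometric one has. By Proposition \ref{prop:sharp}, this fails at $T=D(\pi)$ for every unbounded weight as in ii). For $\alpha\le1-1/d$ the upper bound $C_d\eps^{-d(1-\alpha)}$ still holds, but we do not determine the optimal exponent in that range.

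\end{document}
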